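# A Classification of Tractable Polyhedral Transport Models in Distributionally Robust Two-Stage Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal transport ambiguity set is built from data, a support set, and a transport cost. For two-stage linear programs, a few such models are known to be tractable and several are known to be hard. We classify all polyhedral models that satisfy a mild growth condition, for general linear recourse with right-hand side uncertainty and with the radius as part of the input. Let $N$ count the vertices of the epigraphs of the transport costs. Enumerating them gives a linear program of size linear in $N$. We prove unconditionally that this is nearly optimal for *every* model: some two-stage program of polynomial size requires $N^{1-\delta}$ inequalities, up to a polynomial factor, in any linear reformulation. Semidefinite reformulations of polynomial size exist for all programs only if $N$ is polynomial.

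Under a nonuniform exponential time hypothesis, and allowing the model to be preprocessed, optimal first-stage decisions can be computed in polynomial time exactly when the epigraphs have polynomially many vertices and extreme rays. There is one exception: if all vertices have zero cost, then the rays do not count. This exception contains the known collapse of type-1 Wasserstein models to sample average approximation. Under the same hypothesis, we characterize the existence of approximation schemes for bounded convex models that have efficient polyhedral approximations.

**Keywords:** Distributionally robust optimization, two-stage stochastic programming, optimal transport, extended formulations, computational complexity.

## 1 Introduction

A distributionally robust two-stage program selects a first-stage decision against the worst distribution in an ambiguity set. Transport-based sets are attractive because nature may move probability mass to outcomes that are absent from the data. The modeler chooses where the mass may go and what moving it costs. These choices determine both whether the decision is hedged and whether it can be computed.

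Duque, Mehrotra, and Morton [6] compare several choices. With a norm as the cost and unrestricted support, the objective differs from that of sample average approximation (SAA) by a constant. The constant can be NP-hard to compute, yet the decision is easy. (Their extension of this identity to all conic supports has a counterexample [5].) Box supports and quadratic costs do change the decision, but the algorithms of [6] for these models solve nonconvex subproblems. This raises two questions. Which supports and costs avoid such subproblems? And when can the decision be easier to compute than the value?

Existing answers concern particular models. Hanasusanto and Kuhn [12] give a compact linear program for the $L_1$ cost on $\mathbb R^m$, and prove NP-hardness for the other $L_p$ norms. Xie [19] gives tractable and hard cases of type-$\infty$ Wasserstein balls. Byeon, Fang, and Kim [5] identify finitely many candidate scenarios for the $L_1$ cost on a box. In two-stage robust optimization, the convex hull of a given list of scenarios is tractable [2], and general hardness results treat the uncertainty set as part of the input; see [16]. In these hardness proofs, the reduction chooses the geometry. They leave open whether some other support or cost, with exponentially many extreme scenarios, has structure that a reformulation or algorithm could exploit.

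We show that no polyhedral model has such structure. Under assumptions (A.1)–(A.2) below, we prove the following.

1. For every polyhedral model, the scenario formulation has nearly the smallest worst-case size among linear reformulations. Semidefinite constraints do not enlarge the class of models with compact reformulations (Theorem 1). These statements are unconditional.
2. For every polyhedral model, computing a decision is as hard as a satisfiability problem with about as many assignments as the model has scenarios and rays. Rays are exempt precisely when all scenarios have zero cost (Theorem 2). A nonuniform exponential time hypothesis turns this into a dichotomy (Corollary 1).
3. Under that hypothesis, a family of bounded convex models with efficient polyhedral approximations has an approximation scheme exactly when polynomially many fixed scenarios approximate each model (Theorem 3).

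Our algorithms may preprocess the model. Our lower bounds hold for every data set, and they choose the radius and the two-stage program. They use general recourse matrices, including rows without randomness.

The proofs rest on two constructions. First, a small linear program can read the binary digits of a vertex of any compactly described polytope, and can then run a circuit on those digits. Second, a recourse cost that refunds the transport cost makes nature indifferent among the scenarios of one sample, so that the circuit's output decides the worst case.

The first construction uses the disjunctive constraints of lift-and-project [1]. It extends the familiar simulation of circuits by linear inequalities on binary inputs; see [20]. We use hashing in the spirit of [18], and the form of our dichotomy follows Grohe's theorem for constraint satisfaction [11].

Section 2 defines the models, and Section 3 develops the two constructions. Section 4 treats exact reformulations and algorithms, and Section 5 treats approximation. Section 6 gives examples, and we close in Section 7.

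### Notation

We write $[n]=\{1,\dots,n\}$ and $u^+=\max\{u,0\}$. A *description* of a polyhedron is a rational linear system of which it is a coordinate projection. Size means encoding length, and poly denotes a polynomial that does not depend on the model. A rational object is *short* if its size is polynomial in the sizes at hand.

We use the standard bounds of [17, Chapter 10]. A described polyhedron has short vertices, extreme rays, and defining inequalities, and each vertex is exposed by a short affine function. Circuits consist of two-input NAND gates.

## 2 Transport models and their scenarios

A *transport model* consists of samples $\xi^1,\dots,\xi^n\in\mathbb R^m$ and closed convex costs $\tau_\sigma:\mathbb R^m\to[0,\infty]$ with $\tau_\sigma(\xi^\sigma)=0$. A support set $\Xi$ is imposed by setting $\tau_\sigma=\infty$ outside $\Xi$. For a radius $\varepsilon\ge0$, the worst-case expectation of a function $g$ is

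$$
\mathcal U_\varepsilon(g)=\sup_{\mathbb P_1,\dots,\mathbb P_n}\Big\{\frac1n\sum_{\sigma}\mathbb E_{\mathbb P_\sigma}[g]\;:\;\frac1n\sum_\sigma\mathbb E_{\mathbb P_\sigma}[\tau_\sigma]\le\varepsilon\Big\}.
$$

We study

$$
\min_{x\in\mathcal X}\;c^\top x+\mathcal U_\varepsilon(V(x,\cdot)),\tag{1}
$$

$$
V(x,\xi)=\min_{y\ge0}\{f^\top y:\;Dy=Bx+T\xi+h\}.\tag{2}
$$

An *instance* $I$, of size $|I|$, consists of the rational data $(\mathcal X,c,f,D,B,T,h,\varepsilon)$. The basic formulation of [6] has $T$ equal to the identity and $h=0$. Its supply-allocation application, like the formulations of [5, 12, 19], allows deterministic rows as in (2).

Let $K_\sigma=\{(\xi,t):t\ge\tau_\sigma(\xi)\}$. We assume:

**(A.1)** The sets $\mathcal X$ and $\Pi=\{\pi:D^\top\pi\le f\}$ are nonempty polytopes.

**(A.2)** The sets $K_\sigma$ have a common recession cone $\mathcal R$, which contains no $(r,0)$ with $r\ne0$.

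Assumption (A.2) holds for every bounded support. It also holds when $\tau_\sigma(\xi)=\tau(\xi-\xi^\sigma)$ on a common closed convex support and $\tau$ is coercive. It implies that $R=\{r:(r,1)\in\mathcal R\}$ is compact and contains the origin.

Any everywhere finite value function of a rational linear minimization problem, with $(x,\xi)$ on the right-hand side, can be brought to the form (2) with $\Pi$ bounded. To do so, pass to standard form and add the columns $\pm e_i$ at cost $2^{\mathrm{poly}}$. Every nonempty face of the original dual region contains a short point, so the values do not change. We use this conversion without further comment.

**Definition 1.** A model is *polyhedral of size $s$* if its samples and descriptions of all $K_\sigma$ have total size $s\ge m+n$. The *scenarios* of sample $\sigma$ form the set

$$A_\sigma=\{a:(a,\tau_\sigma(a))\text{ is a vertex of }K_\sigma\}.$$

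Let $N=\sum_\sigma|A_\sigma|$, and let $N_\infty$ be the number of nonzero vertices of $R$. The model is *flat* if $\tau_\sigma=0$ on $A_\sigma$ for every $\sigma$. Put

$$
N^*=\begin{cases}N&\text{if the model is flat,}\\ N+N_\infty&\text{otherwise.}\end{cases}
$$

A system of $s$ inequalities has at most $2^s$ nonempty faces, so $|A_\sigma|\le 2^s$ and $N_\infty\le2^s$. Each $A_\sigma$ contains a scenario of zero cost, because $t$ attains its minimum over $K_\sigma$ at a vertex.

The following is a polyhedral form of transport duality [4]. For a finite convex piecewise linear $g$, let $g^\infty$ be its recession function and put $\kappa(g)=\max_{r\in R}g^\infty(r)$.

**Proposition 1.** *For a polyhedral model and such a function $g$,*

$$
\mathcal U_\varepsilon(g)=\min_{\gamma\ge\kappa(g)}\Big\{\varepsilon\gamma+\frac1n\sum_\sigma\max_{a\in A_\sigma}\big[g(a)-\gamma\tau_\sigma(a)\big]\Big\}.\tag{3}
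$$

*Proof.* If $\gamma\ge\kappa(g)$, then $\gamma\ge0$ and the convex function $g(\xi)-\gamma t$ is nonincreasing along $\mathcal R$. It therefore attains its maximum over $K_\sigma$ at a vertex. Taking expectations proves "$\le$".

By linear programming duality, the right-hand side equals $\frac1n\sum_{\sigma,a}p_{\sigma a}g(a)+u\kappa(g)$ for some probability vectors $p_\sigma$ and some $u\ge0$ with $\frac1n\sum_{\sigma,a} p_{\sigma a}\tau_\sigma(a)+u=\varepsilon$. Choose $r\in R$ attaining $\kappa(g)$, and move a fraction $\lambda$ of every atom by $(u/\lambda)r$. This adds at most $u$ to the transport cost, and the gain tends to $u\kappa(g)$ as $\lambda\downarrow0$. □

For $g=V(x,\cdot)$ we have $\kappa(g)=\max_{r\in R,\pi\in\Pi}\pi^\top Tr$, which does not depend on $x$. In a flat model, (3) becomes $\varepsilon\kappa+\frac1n\sum_\sigma\max_{a\in A_\sigma}V(x,a)$, so neither $\varepsilon$ nor $\kappa$ affects the decision. The case $A_\sigma=\{\xi^\sigma\}$ is the collapse to SAA discussed in [6].

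## 3 Embedding circuits in the second stage

### 3.1 Reading a scenario with linear constraints

Let $K$ be a nonempty described polytope. A *test sequence* is a list of rational affine functions $\ell_j(z,y_1,\dots,y_{j-1})$, $j\in[J]$. It assigns bits to each $z\in K$ recursively: $b_j(z)=1$ if $\ell_j(z,b_{<j}(z))\ge0$, and $b_j(z)=0$ otherwise. Test $j$ is *tied* at $z$ if this value is zero. A NAND gate is the test $\frac32-y_i-y_l$, which is never tied. Write $K^j=K\times[0,1]^{j-1}$.

**Lemma 1.** *One can construct in polynomial time a description of a polytope $E\subseteq K\times[0,1]^J$ with the following properties.*

*(i) $(z,b(z))\in E$ for all $z\in K$.*

*(ii) If $v$ is a vertex of $K$ at which no test is tied, then $(v,y)\in E$ implies $y=b(v)$.*

*(iii) Let $v\in K$. Let $G$ be affine and nonnegative on $K^j$, with $G(p)\ge1$ whenever $p\in K^j$ and $(2b_j(v)-1)\ell_j(p)\le0$. Then $|y_j-b_j(v)|\le G(z,y_{<j})$ for all $(z,y)\in E$.*

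*Proof.* For $\lambda\ge0$, the condition $p\in\lambda K^j$ is linear in $(p,\lambda)$: multiply the right-hand side of the description by $\lambda$. At $\lambda=0$ it forces $p=0$, since $K^j$ is nonempty and bounded.

Write $\ell_j(p)=\alpha_j^\top p+\beta_j$. For each $j$, introduce new variables $p^0,p^1$ and impose $0\le y_j\le1$ together with

$$
\begin{aligned}
&(z,y_{<j})=p^0+p^1,\qquad p^0\in(1-y_j)K^j,\qquad p^1\in y_jK^j,\\
&\alpha_j^\top p^0+\beta_j(1-y_j)\le0,\qquad \alpha_j^\top p^1+\beta_jy_j\ge0.
\end{aligned}\tag{4}
$$

Each test uses two copies of $K^j$ and no copy of the earlier constraints, so the total size is polynomial. Property (i) is immediate.

For (ii), suppose inductively that $y_{<j}=b_{<j}(v)$. Then $p=(v,b_{<j}(v))$ is a vertex of $K^j$, so (4) forces $p^1=y_jp$ and $p^0=(1-y_j)p$. Hence $(1-y_j)\ell_j(p)\le0\le y_j\ell_j(p)$. Since $\ell_j(p)\ne0$, we get $y_j=b_j(v)$.

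For (iii), note that (4) writes $(z,y_{<j})$ as a convex combination of points of $K^j$. It places weight $|y_j-b_j(v)|$ on a point where $G\ge1$. □

Nothing is known about the digits of the vertices of an arbitrary polytope, so we hash them. Let $k(\nu)$ be the largest integer $k\ge0$ with $(k+1)2^{k+1}\le\nu$, and let $k(\nu)=0$ if there is none. Then

$$
\nu<(k(\nu)+2)\,2^{k(\nu)+2}.\tag{5}
$$

**Lemma 2.** *If $S\subseteq\{0,1\}^p$ and $1\le k\le k(|S|)$, then some circuit of size $\mathrm{poly}(p)$ and depth $O(\log p)$ maps $S$ onto $\{0,1\}^k$.*

*Proof.* Split $S$ into $k+1$ lexicographic intervals, each with at least $2^{k+1}$ elements. To each interval apply an independent, uniformly random affine map $\mathbb F_2^p\to\mathbb F_2^k$.

Within one interval, the number of preimages of a given string has mean at least 2. By pairwise independence, its variance is at most its mean. By Chebyshev's inequality, the interval misses the string with probability at most $1/2$. Thus some string is missed by all intervals with probability at most $2^k2^{-(k+1)}<1$.

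Finally, $k\le p$, and parities and comparisons with fixed strings have circuits of polynomial size and logarithmic depth. □

**Definition 2.** Let $\Gamma$ be a circuit with $k$ inputs and $o$ outputs. Let $S\subseteq K$ be finite, and for each $v\in S$ let $g_v$ be affine and nonnegative on $K$. A *reader of modulus $H$* is a described polytope $E\subseteq K\times[0,1]^o$ for which there is a map $w:K\to\{0,1\}^k$ with $w(S)=\{0,1\}^k$ and

$$
(z,\Gamma(w(z)))\in E\qquad\forall z\in K,\tag{6}
$$

$$
\|y-\Gamma(w(v))\|_\infty\le Hg_v(z)\qquad\forall v\in S,\ (z,y)\in E.\tag{7}
$$

**Lemma 3.** *Let $S$ be a set of vertices of $K$, and let $1\le k\le k(|S|)$. Suppose that each $g_v$ is short and vanishes on $K$ exactly at $v$. Then a reader of modulus $2^{\mathrm{poly}}$ can be constructed in polynomial time from $K$, $\Gamma$, and a short string that does not depend on $\Gamma$.*

*Proof.* Let the integer $M=2^{\mathrm{poly}}$ bound the absolute values and denominators of all vertex coordinates of $K$. Choose the least $p$ with $2^p>16M^4$, and put

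$$u_i(z)=\frac{z_i+M}{4M}+2^{-2p}\in[0,1).$$

The tests $u_i(z)-\sum_{l<j}2^{-l}y_{il}-2^{-j}$, for $j\in[p]$, return the first $p$ binary digits of $u_i(z)$.

At a vertex, $(z_i+M)/(4M)$ has denominator at most $4M^2$. Its distance from any multiple of $2^{-p}$ is therefore zero or greater than $2^{-2p}$, so no test is tied. Two distinct such numbers differ by more than $2^{-p}$, so distinct vertices have distinct digit strings.

Append the circuit of Lemma 2 for the digit strings of $S$, and call its output $w$. Then append $\Gamma$. Apply Lemma 1, and project onto $z$ and the outputs of $\Gamma$. Part (i) gives (6).

At a vertex $(z,y)$ of $E$, the number $g_v(z)$ is short. If it is zero, then $z=v$, and part (ii) gives $y=\Gamma(w(v))$. Otherwise it is at least $1/H$, for a suitable $H=2^{\mathrm{poly}}$. Thus (7) holds at the vertices of $E$, and by convexity it holds on $E$. □

### 3.2 Making nature indifferent

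Nature pays different amounts to reach different scenarios, and all samples share one budget. The next construction handles both features.

Fix a polyhedral model and a sample, which we label $\sigma=1$. Let $K=K_1\cap\{t\le\bar t\}$, where $\bar t$ is short and $K$ contains all vertices of $K_1$. Then $K$ is a polytope and $K_1=K+\mathcal R$.

Let $S$ be a nonempty finite set of points $v=(a,\tau_1(a))\in K$. Suppose that $\tau_1$ has a subgradient $\pi_v$ at each such $a$, with $\|\pi_v\|_\infty\le L$. Put

$$
g_v(\xi,t)=t-\tau_1(a)-\pi_v^\top(\xi-a).\tag{8}
$$

Let $E$ be a reader of modulus $H$ for these data and a circuit $\Gamma$. Let $\psi(x,y)\ge0$ be finite, have a described epigraph, and be $\Theta$-Lipschitz in $y$ for $\|\cdot\|_\infty$. With $\Lambda=\Theta H$, define

$$
V(x,\xi)=\min\big\{\Lambda\,(t+L\|\xi-\xi'\|_1)+\psi(x,y)\;:\;(z,y)\in E,\ (\xi',t)\in z+\mathcal R\big\}.\tag{9}
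$$

This is a recourse function of the form (2), and it is $\Lambda L$-Lipschitz in $\xi$ for $\|\cdot\|_1$. Finally, put

$$\Psi(x)=\max_{w\in\{0,1\}^k}\psi(x,\Gamma(w)).$$

**Proposition 2.** *There are numbers $\varepsilon_0\ge0$ and $U_0$, depending only on the model, $S$, and $L$, such that for all $x$ and all $\varepsilon\ge\varepsilon_0$,*

$$
\frac{\Psi(x)}{2n}\;\le\;\mathcal U_\varepsilon(V(x,\cdot))-\Lambda U_0\;\le\;\Psi(x)+\Lambda(\varepsilon-\varepsilon_0).\tag{10}
$$

*Both numbers are short if $L$ and the points of $S$ are short.*

*Proof.* Let $\bar\tau(\xi)=\min\{t+L\|\xi-\xi'\|_1:(\xi',t)\in K_1\}$. Then $\bar\tau\le\tau_1$ and $\kappa(\bar\tau)\le1$. By (6) and $\psi\ge0$,

$$
\Lambda\bar\tau(\xi)\le V(x,\xi)\le\Lambda\bar\tau(\xi)+\Psi(x).\tag{11}
$$

Take $v=(a,\tau_1(a))\in S$. The function $g_v$ is nonnegative on $K_1$, and hence nondecreasing along $\mathcal R$. Every feasible point of (9) therefore satisfies

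$$t+L\|a-\xi'\|_1\ge\tau_1(a)+g_v(\xi',t)\ge\tau_1(a)+g_v(z).$$

By (7), it also satisfies $\psi(x,y)\ge\psi(x,\Gamma(w(v)))-\Lambda g_v(z)$. Consequently,

$$
\bar\tau(a)=\tau_1(a),\qquad V(x,a)\ge\Lambda\bar\tau(a)+\psi(x,\Gamma(w(v))).\tag{12}
$$

Let $\Phi_\sigma=\max\{\bar\tau(\xi)-t:(\xi,t)\in K_\sigma\}$. Since $\kappa(\bar\tau)\le1$, the maximum is attained at some scenario $a_\sigma\in A_\sigma$. Moreover, $\Phi_1=0$ is attained at every point of $S$. Let $t_-$ and $t_+$ be the smallest and largest costs in $S$, and set

$$
\varepsilon_0=\frac1n\Big(\frac{t_-+t_+}2+\sum_{\sigma\ge2}\tau_\sigma(a_\sigma)\Big),\qquad U_0=\varepsilon_0+\frac1n\sum_\sigma\Phi_\sigma.
$$

Taking expectations in $\bar\tau\le\Phi_\sigma+\tau_\sigma$ gives $\mathcal U_\varepsilon(\bar\tau)\le U_0+\varepsilon-\varepsilon_0$. With (11), this proves the upper bound.

For the lower bound, choose $v=(a,\tau_1(a))\in S$ such that $w(v)$ attains $\Psi(x)$. Send each sample $\sigma\ge2$ to $a_\sigma$, and send half of sample 1 to $a$. Divide the other half between points of $S$ with costs $t_-$ and $t_+$, so that its mean cost is $t_-+t_+-\tau_1(a)\in[t_-,t_+]$. The total transport cost is $\varepsilon_0$, the expectation of $\bar\tau$ is $U_0$, and $a$ has mass at least $1/(2n)$. Now apply (11) and (12). □

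For exact results we take $S$ to be the set of all vertices of $K_1$. A function exposing a vertex as its unique minimizer has a positive coefficient on $t$, because $(0,1)\in\mathcal R$. It can therefore be normalized to the form (8), with $L=2^{\mathrm{poly}(s)}$. Lemma 3 supplies the reader, and we take $\varepsilon=\varepsilon_0$. We call this the *exact embedding* of $(\Gamma,\psi)$. It has polynomial size, and it accepts circuits with up to $k(|A_1|)$ inputs.

## 4 Exact reformulations and algorithms

### 4.1 The size of reformulations

A *linear reformulation* of an instance is a polyhedron that maps affinely onto

$$\mathcal E=\{(x,\theta):x\in\mathcal X,\ \theta\ge\mathcal U_\varepsilon(V(x,\cdot))\}.$$

Its size is its number of inequalities. A *semidefinite reformulation* of size $\ell$ uses instead an affine slice of the cone of $\ell\times\ell$ positive semidefinite matrices. The coefficients may be arbitrary real numbers, and may depend on the model and the instance in any way.

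We use three published results.

- **Factorization** [8, 9, 20]. Suppose a polytope has a linear (semidefinite) lift of size $\ell$. Then any matrix of slacks of valid inequalities at points of the polytope has nonnegative (positive semidefinite) rank at most $\ell+1$. In the linear case, its positive entries can be covered by $\ell+1$ all-positive submatrices.
- **Sunflowers** [7]. Any family of more than $q!(r-1)^q$ sets of size $q$ contains a sunflower of $r$ sets, that is, $r$ sets whose pairwise intersections all equal one core.
- **Semidefinite rank** [14, Theorems 1.8 and 1.12], using [10]. Let $q$ be odd and $Q\ge2q$. The matrix with entries $(|W\cap Y|-q/2)^2-1/4$, indexed by $q$-sets $W\subseteq[Q]$ and arbitrary sets $Y\subseteq[Q]$, has positive semidefinite rank at least $C_q(Q/\log Q)^{(q-1)/4}$, where $C_q>0$.

**Theorem 1.** *Assume (A.1)–(A.2).*

*(a) For a polyhedral model, every instance $I$ has a linear reformulation of size $O(N|I|)$.*

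*(b) For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Every polyhedral model of size $s$ has an instance of size at most $s^C$ whose linear reformulations all have size at least $N^{1-\delta}/s^C$.*

*(c) For any family of polyhedral models, the following are equivalent:*

- *$N$ is bounded by a polynomial in $s$;*
- *all instances have linear reformulations of size polynomial in $s$ and $|I|$;*
- *all instances have semidefinite reformulations of size polynomial in $s$ and $|I|$.*

*Proof.* For (a), insert one copy of (2) for each scenario in (3).

For the lower bounds, relabel the samples so that $|A_1|\ge N/n$, and let $k=k(|A_1|)\le s$. Let $Q\ge2s$ be a power of two, and let $q\ge2$ satisfy $Q^q\le2^k$. Define a circuit $\Gamma$ that reads $q$ elements of $[Q]$ from its input. It lets $W$ be the set of these elements if they are distinct, and $W=[q]$ otherwise. Its outputs are $y_{ij}=\mathbf 1[i,j\in W]$ for $i,j\in[Q]$. Take

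$$
\mathcal X=[-1,1]^{Q\times Q},\qquad\psi(x,y)=\Big(\sum_{i,j}\max\{-y_{ij},\,x_{ij}+y_{ij}-1\}\Big)^+.
$$

For binary $y_{ij}$, the inner maximum equals $x_{ij}y_{ij}$. The exact embedding has size $\mathrm{poly}(s,Q)$. By (10), the slice of $\mathcal E$ at $\theta=\Lambda U_0$ is

$$
Z=\Big\{x\in\mathcal X:\sum_{i,j\in W}x_{ij}\le0\ \text{ for every $q$-set }W\Big\}.
$$

Every reformulation thus gives a lift of $Z$ of the same size.

Let $\phi(u)=u^2+\alpha u+\beta$ be nonnegative on the integers. For $Y\subseteq[Q]$ and a small $\lambda>0$, put

$$x^Y_{ij}=-\lambda\Big(\mathbf 1[i,j\in Y]+\mathbf 1[i=j]\big(\alpha\mathbf 1[i\in Y]+\beta/q\big)\Big).$$

Then $x^Y\in Z$, and its slack in the inequality for $W$ is $\lambda\phi(|W\cap Y|)$.

For (b), take $\phi(u)=(u-1)^2$. This gives a lopsided version of the unique disjointness matrix used in [8]; see also [14, Section 7]. We bound its covering number with sunflowers, a tool used for related bounds in [15].

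Let $Y$ contain each element independently with probability $1/q$, and give each *disjoint* pair $(W,Y)$ the weight $\Pr(Y)$. These entries are positive, and their total weight is

$$\binom Qq(1-1/q)^q\ge\tfrac14(Q/q)^q.$$

Consider an all-positive submatrix $\mathcal W\times\mathcal Y$, and let $r=\lceil eq^2\ln Q\rceil$. Suppose $W$ belongs to a sunflower of $r$ sets in $\mathcal W$. A set $Y\in\mathcal Y$ that is disjoint from $W$ misses the core, so it meets no petal in exactly one element. The petals are disjoint and nonempty, and a random $Y$ meets each of them exactly once with probability at least $1/(eq)$. Row $W$ therefore has weight at most $(1-1/(eq))^r\le Q^{-q}$ in the submatrix.

The remaining rows contain no sunflower of $r$ sets. Hence the submatrix has weight at most $1+q!(r-1)^q\le(qr)^q$. A linear reformulation of size $\ell$ must satisfy

$$\ell+1\ge\tfrac14\big(Q/(q^2r)\big)^q.$$

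Choose $Q\in[s^{C_0},2s^{C_0})$, with $C_0=C_0(\delta)$ so large that $4s^4\ln Q\le Q^\delta$. Let $q=\lfloor k/\log_2Q\rfloor$. By (5), $Q^q\ge N/(4n(s+2)Q)$. If $q<2$, then $N\le s^{O(C_0)}$ and (b) is trivial. Otherwise $q^2r\le Q^\delta$, so $\ell+1\ge\frac14Q^{(1-\delta)q}$. This proves (b).

For (c), it remains to exclude small semidefinite reformulations when $N$ is not polynomially bounded. Fix an odd $q\ge3$, and take $Q\in[2s,4s)$. The family contains arbitrarily large models with $Q^q\le2^k$. Their instances have size $\mathrm{poly}(s)$, with an exponent that does not depend on $q$. With $\phi(u)=(u-q/2)^2-1/4$, a semidefinite reformulation has size at least $C_q(Q/\log Q)^{(q-1)/4}-1$. Since $q$ is arbitrary, no polynomial bound holds. □

### 4.2 Optimal first-stage decisions

Rays do not appear in Theorem 1 because they affect only the coefficient $\kappa$. An algorithm may have to compute that coefficient. The next theorem shows that flatness is the only way to avoid this work.

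**Theorem 2.** *Assume (A.1)–(A.2), and fix a polyhedral model of size $s$.*

*(a) Given the lists of scenarios and, if the model is not flat, the vertices of $R$, an optimal solution of any instance $I$ can be found in time $N^*\,\mathrm{poly}(s,|I|)$.*

*(b) Let $k=k(N^*/(n+1))\ge1$. There is a string of length $\mathrm{poly}(s)$, depending only on the model, with which any one-output circuit $\Gamma$ on $k$ inputs can be converted in polynomial time into an instance with $\mathcal X=[0,1]$. The unique optimal solution is $x=1$ if $\Gamma$ is satisfiable, and $x=0$ otherwise.*

*Proof.* For (a), compute $\kappa$ with $N_\infty$ linear programs, or replace it by zero if the model is flat. By (3), problem (1) is a linear program in $(x,\gamma,\nu_1,\dots,\nu_n)$. Besides $x\in\mathcal X$ and $\gamma\ge\kappa$, its constraints are

$$\nu_\sigma\ge\pi^\top(Bx+Ta+h)-\gamma\tau_\sigma(a)\qquad\forall\sigma,\ a\in A_\sigma,\ \pi\in\operatorname{ext}(\Pi).$$

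These are short and can be separated with $N$ linear programs. The ellipsoid method [17, Chapter 14] gives the stated time.

For (b), let $\chi=1$ if $\Gamma$ is satisfiable and $\chi=0$ otherwise.

*Case 1: some sample has at least $N^*/(n+1)$ scenarios.* Use the exact embedding at that sample, with $\psi(x,y)=(y-x)^+$ and first-stage cost $x/(4n)$. Then $\Psi(x)=(\chi-x)^+$. By (10), the objective minus $\Lambda U_0$ is at least

$$\frac{\chi+|x-\chi|}{4n},\tag{13}$$

with equality at $x=\chi$.

*Case 2: the model is not flat, and $N_\infty\ge N^*/(n+1)$.* We first encode $\chi$ in $\kappa$, and then make the decision reveal $\kappa$.

Since $0\in R$, each nonzero vertex $v$ of $R$ is exposed by a short function $g_v(r)=1-\pi_v^\top r$ that vanishes at $v$. Apply Lemma 3 to $R$ and these vertices, obtaining a reader $E$ of modulus $H\ge1$. Choose a short $L\ge2\max_v\|\pi_v\|_\infty$. For $0<\zeta\le1/H$, define the finite sublinear function

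$$
G(\xi)=\min\{\lambda+\zeta y+L\|\xi-r\|_1:\ \lambda\ge0,\ (r,y)\in\lambda E\}.
$$

By (6), $G\le1+\zeta\chi$ on $R$. Conversely, choose a nonzero vertex $v$ with $\Gamma(w(v))=\chi$. For a feasible $(\lambda,r,y)$, put $\Delta=\lambda-\pi_v^\top r\ge0$. By (7), $y\ge\lambda\chi-H\Delta$. At $\xi=v$, the objective is therefore at least

$$
(1+\zeta\chi)\big(\lambda+\pi_v^\top(v-r)\big)-\zeta H\Delta=(1+\zeta\chi)(1+\Delta)-\zeta H\Delta\ge1+\zeta\chi.
$$

Thus

$$\kappa(G)=1+\zeta\chi.\tag{14}$$

Because the model is not flat, some sample, say sample 1, has scenarios $a^0$ and $a^1$ with costs $0$ and $t^*>0$. For $i=0,1$, let $\ell^i$ be a short affine minorant of $\tau_1$ that touches it only at $a^i$. Then $\kappa(\ell^i)\le1$. Define

$$
F^i_\sigma(\gamma)=\max_{a\in A_\sigma}[\ell^i(a)-\gamma\tau_\sigma(a)],\qquad d_\sigma=F^0_\sigma-F^1_\sigma.
$$

All affine pieces of these functions are short. Hence, for a sufficiently small $\zeta=2^{-\mathrm{poly}}$, each function is affine on $[1,1+\zeta]$, and no two of the $d_\sigma$ cross inside this interval. On the interval, $d_1(\gamma)=(\gamma-1)t^*$. Moreover, there is a fixed $j$ such that $d_1(\gamma)$ is the $j$th largest of the numbers $d_\sigma(\gamma)$ throughout the interval. The index $j$ does not depend on $\Gamma$.

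Write $u=\zeta t^*x$, and take

$$V(x,\xi)=\max\{\ell^1(\xi),\ \ell^0(\xi)-u,\ G(\xi)-M\}.$$

Here $M=2^{\mathrm{poly}}$ is so large that the third term is below the first at every scenario. Let the first-stage cost be $(j-\frac12)u/n$, and let $\varepsilon=2^{\mathrm{poly}}$ exceed every scenario cost.

The expression minimized in (3) now increases with $\gamma$, so its minimum is at $\gamma=\kappa(V(x,\cdot))=1+\zeta\chi$. Up to a constant, the objective of (1) equals

$$\frac1n\Big[(j-\tfrac12)u+\sum_\sigma\big(d_\sigma(1+\zeta\chi)-u\big)^+\Big].$$

Its unique minimizer is the $j$th largest of the $d_\sigma(1+\zeta\chi)$, namely $u=\zeta t^*\chi$. That is, $x=\chi$. □

To obtain a dichotomy, we use the following nonuniform form of the exponential time hypothesis [13].

**(H)** There is a $\rho>0$ such that, for all sufficiently large $k$, no circuit of size $2^{\rho k}$ decides satisfiability of 3-CNF formulas in $k$ variables.

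A task is *tractable* for a family of models if there is a polynomial $p$ such that, for each model and each instance size, some circuit of size $p(s,|I|)$ performs it. This covers every polynomial-time algorithm, even one that is tailored to the model by unlimited preprocessing.

**Corollary 1.** *Assume (A.1)–(A.2) and (H), and consider any family of polyhedral models. Finding an optimal first-stage decision is tractable if and only if $N^*$ is polynomially bounded in $s$. Finding the optimal value is tractable if and only if $N+N_\infty$ is polynomially bounded in $s$.*

*Proof.* Sufficiency follows from Theorem 2(a) and its proof. If decisions are tractable, then Theorem 2(b) gives circuits of size polynomial in $s$ for 3-CNF satisfiability in $k\le s$ variables. By (H), $2^k$ is polynomially bounded, and by (5) so is $N^*$.

For values, the instance of Case 1 has optimal value $\Lambda U_0+\chi/(4n)$, which bounds $N$ in the same way. The derivation of (14) applies to flat models too. With $V=\max\{0,G-M\}$ for a large $M$, $c=0$, and $\varepsilon=1$, the optimal value is $1+\zeta\chi$. This bounds $N_\infty$. □

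**Remark 1.** The strong form of (H) asserts that for every $\delta>0$ there is a clause width for which satisfiability needs circuits of size $2^{(1-\delta)k}$ for all large $k$. Under this form, no family with superpolynomial $N^*$ can be solved in time $(N^*)^{1-\delta}$ times a polynomial in $s$ and $|I|$. This follows by applying Theorem 2(b) along models with $s=2^{o(k)}$. The exponent of $N^*$ in Theorem 2(a) is then optimal for every such family.

**Remark 2.** Large radii are not needed for the lower bounds that come from scenarios of a norm cost. Suppose $\tau_\sigma(\xi)=\|\xi-\xi^\sigma\|$ on a common support, and choose $L$ so large that $\bar\tau=\tau_1$ there. The triangle inequality allows $a_\sigma=\xi^\sigma$ in Proposition 2, and $t_-=0$. Any short $\varepsilon_0\in(0,t_+/n)$ can then be used, with $1/(2n)$ replaced by $\min\{n\varepsilon_0,\,t_+-n\varepsilon_0\}/(nt_+)$.

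## 5 Approximation under convex transport costs

The exact reductions use exponentially large coefficients, so they do not rule out efficient approximation. We now treat inverse-polynomial accuracy, and we allow curved costs.

A model is *bounded* if each $\tau_\sigma$ has its domain in $[0,1]^m$ and is at most 1 there. We consider families that satisfy:

**(A.3)** Each model is bounded and has a size parameter $s\ge m+n$. For each $\delta\in(0,1)$, there is a bounded polyhedral model with the same samples, of size polynomial in $s$ and $1/\delta$, whose epigraphs satisfy $K_\sigma\subseteq K'_\sigma\subseteq K_\sigma+[-\delta,\delta]^{m+1}$.

After scaling, this covers Euclidean and convex quadratic costs on polytopes [3].

Call $g$ *normalized* if it is convex and 1-Lipschitz for $\|\cdot\|_\infty$. Let $1/\eta\ge2$ be an integer. For normalized $g$ and $\varepsilon\ge\eta$, transport duality [4] gives

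$$
\mathcal U_\varepsilon(g)=\min_{0\le\gamma\le1/\eta}\Big\{\varepsilon\gamma+\frac1n\sum_\sigma\max_{(\xi,t)\in K_\sigma}[g(\xi)-\gamma t]\Big\}.\tag{15}
$$

Indeed, a supergradient of the concave nondecreasing function $\varepsilon\mapsto\mathcal U_\varepsilon(g)$ is an optimal multiplier. It is at most $1/\varepsilon$, because $g$ varies by at most 1 on the cube. The same formula holds when each $\mathbb P_\sigma$, and the corresponding maximum, is restricted to a finite set containing $\xi^\sigma$. Moving the points $(\xi,t)$ by at most $\delta$ in each coordinate changes (15) by at most $2\delta/\eta$.

**Definition 3.** The number $N(\eta)$ is the least total cardinality of sets $S_\sigma$, with $\xi^\sigma\in S_\sigma\subseteq\operatorname{dom}\tau_\sigma$, such that restricting each $\mathbb P_\sigma$ to $S_\sigma$ lowers $\mathcal U_\varepsilon(g)$ by at most $\eta$ for all normalized $g$ and all $\varepsilon\ge\eta$.

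An *approximation scheme* for a family provides, for each model, instance size, and $\eta$, a circuit of size polynomial in $s$, $|I|$, and $1/\eta$. The circuit must return a decision within $\eta$ of optimal whenever $\varepsilon\ge\eta$ and every $V(x,\cdot)$ is normalized.

**Theorem 3.** *Assume (A.1), (A.3), and (H). A family of models has an approximation scheme if and only if $N(\eta)$ is bounded by a polynomial in $s$ and $1/\eta$.*

*Proof.* For sufficiency, take sets attaining $N(\eta/2)$, round their coordinates and costs to within $\eta^2/16$, and solve the linear program given by (15). The restriction loses at most $\eta/2$. Rounding changes the objective by at most $\eta/8$. The resulting decision is within $\eta$ of optimal.

For necessity, fix a model and $\eta$, and set

$$
L=\frac6\eta,\qquad\beta=\frac{\eta^2}{8m},\qquad H=\Big(\frac m\eta\Big)^{C},\qquad\eta'=\frac1{64nmHL},\qquad\delta=(\eta')^2.
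$$

The absolute integer constant $C$ is determined in Step 2. Let $\tau'_\sigma$ be the costs of the polyhedral model in (A.3).

*Step 1: sharp points give a scenario set.* Call $a\in\operatorname{dom}\tau'_\sigma$ *sharp* if, for some $\pi$ with $\|\pi\|_\infty\le L$,

$$
\tau'_\sigma(\xi)\ge\tau'_\sigma(a)+\pi^\top(\xi-a)+\beta\|\xi-a\|_2^2\qquad\forall\xi.\tag{16}
$$

Let $g$ be normalized and $0\le\gamma\le1/\eta$. We claim that some sharp point maximizes $g-\gamma\tau'_\sigma$ over $\operatorname{dom}\tau'_\sigma$ to within $\eta/2$.

Let $u$ be a subgradient of $g$ at an exact maximizer. Put $\alpha=\eta/(4m)$ and $\gamma'=\gamma+\eta/4\in[\eta/4,2/\eta]$. Let $a$ maximize $u^\top\xi+\alpha\|\xi\|_2^2-\gamma'\tau'_\sigma(\xi)$. Each of the two perturbations varies by at most $\eta/4$, so the subgradient inequality shows that $a$ loses at most $\eta/2$. Optimality of $a$ gives

$$\gamma'\big(\tau'_\sigma(\xi)-\tau'_\sigma(a)\big)\ge(u+2\alpha a)^\top(\xi-a)+\alpha\|\xi-a\|_2^2.$$

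Dividing by $\gamma'$ yields (16), which proves the claim.

The sharp points form a compact set. Repeatedly choose a cheapest sharp point whose $\|\cdot\|_\infty$-distance from all earlier choices is at least $\omega=\eta/4$. Call the resulting finite set $S'_\sigma$. Every sharp point is within $\omega$ of a chosen point of no greater cost.

Move each chosen point, with its cost, by at most $\delta$ into $K_\sigma$, and add the samples. The total loss in (15) is at most $\eta/2+\eta/4+2\delta/\eta\le\eta$. After relabeling the samples, we obtain

$$N(\eta)\le n+n|S'_1|.\tag{17}$$

*Step 2: a reader of polynomial modulus.* Let $\mu=\omega/(4m)$, and consider the $2m$ grids $2i\mu+\omega\mathbb Z$ with $0\le i<2m$. A real number is at distance less than $\mu$ from at most one of them. Hence, for some grid, at least half of the points of $S'_1$ have all their coordinates at distance at least $\mu$ from that grid. Let $S$ consist of these points, paired with their costs.

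On $K=K'_1\cap\{t\le1\}$, use the tests $\xi_i-\theta$, for $i\in[m]$ and grid points $\theta\in[0,1]$. There are $O(m/\eta)$ tests, and their outcomes distinguish the points of $S$. Let $k=k(|S|)=O(m/\eta)$. We may assume $k\ge1$, since otherwise (5) and (17) already bound $N(\eta)$. Append the circuit of Lemma 2, and then a balanced circuit $\Gamma$ for a given 3-CNF formula in $k$ variables. The total depth is $O(\log(m/\eta))$.

For $v\in S$, define $g_v$ by (8) and (16). On the opposite side of any grid test from $v$, we have $g_v\ge\beta\mu^2$. Lemma 1(iii) thus bounds the error in each grid bit by $g_v(z)/(\beta\mu^2)$.

For a gate with inputs $i$ and $l$, apply Lemma 1(iii) with $G=2(|y_i-b_i(v)|+|y_l-b_l(v)|)$, which is affine on the cube. The largest error grows by a factor of at most 4 per level. We obtain a reader of modulus $H=(m/\eta)^C$ for an absolute constant $C$. In particular, $H$ does not depend on $\delta$.

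*Step 3: the decision reveals satisfiability.* Apply Proposition 2 to the polyhedral model, with $\psi=(y-x)^+$, $\Lambda=H$, $\mathcal X=[0,1]$, and first-stage cost $x/(4n)$. Choose a short $\varepsilon$ with

$$\frac1{64nH}\le\varepsilon-\varepsilon_0\le\frac1{32nH}.$$

The objective minus $\Lambda U_0$ is bounded below by (13), and at $x=\chi$ it exceeds that bound by at most $1/(32n)$. Every decision within $1/(16n)$ of optimal therefore satisfies $|x-\chi|\le3/8$.

Divide both stage costs by $mHL$. The recourse function is now normalized, $\varepsilon\ge\eta'$, and the tolerance $1/(16n)$ becomes $4\eta'$. By (15), an $\eta'$-optimal decision for the original model is within $\eta'+2\delta/\eta'=3\eta'$ of optimal for the polyhedral model. Rounding it gives $\chi$.

An approximation scheme thus yields circuits of size polynomial in $s$ and $1/\eta$ for 3-CNF satisfiability in $k$ variables. By (H), (5), and (17), $N(\eta)$ is polynomially bounded. □

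## 6 Examples

The theorems reduce questions about tractability to counting. In Table 1, $\Delta=\xi-\xi^\sigma$, and the samples lie in the interior of the support. "Hard" assumes (H).

| Support | Transport cost | $N$ | $N_\infty$ | Decisions |
|---|---|---|---|---|
| $\mathbb R^m$ | $\Vert\Delta\Vert_\infty$ | $n$ | $2^m$ | easy (flat), but the value is hard |
| box | $\Vert\Delta\Vert_1$ | $n3^m$ | $0$ | hard |
| $\mathbb R^m_+$ | $\Vert\Delta\Vert_1$ | $n2^m$ | $m$ | hard |
| $q$ inequalities | $\Vert\Delta\Vert_1$ | $\le n\binom{m+q}{q}$ | $\le2\binom{m+q}{q+1}$ | easy for fixed $q$ |
| $\mathbb R^m$ | $\phi(\Vert\Delta\Vert_1)$ | $\le2nmp$ | $2m$ | easy |
| $\mathbb R^m$ | $\min_{\Vert u\Vert_1\le1}\{\Vert u\Vert_1+2\Vert\Delta-u\Vert_\infty\}$ | $n(2m+1)$ | $2^m$ | hard |

*Table 1: Scenario and ray counts. The function $\phi$ is increasing, convex, and piecewise linear with $p$ pieces, and $\phi(0)=0$.*

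For the $L_1$ cost, a scenario is determined by $m$ independent equations, chosen among the equations $\Delta_i=0$ and the support constraints. The line through a nonzero vertex of $R$ is determined by $m-1$ of their homogeneous versions. This gives rows two to four.

In row five, the scenarios lie on the coordinate axes through each sample, at the breakpoints of $\phi$. In row six, they are $\xi^\sigma$ and $\xi^\sigma\pm e_i$. That model has compact linear reformulations, but under (H) they cannot be constructed efficiently.

Row two is the box model of [6]. For short data, Theorem 1 shows that its linear reformulations need $3^{(1-\delta)m}$ inequalities in the worst case, up to a polynomial factor.

Two-stage robust optimization is the case $n=1$ with zero cost on a polytope. Hence a family of described uncertainty polytopes admits compact reformulations for all programs (2) exactly when its polytopes have polynomially many vertices. Under (H), the same condition characterizes tractability. Polyhedral type-$\infty$ Wasserstein balls are covered by taking zero cost on a ball around each sample.

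Curved costs can fall on the easy side of Theorem 3. Take $\tau_\sigma=\|\Delta\|_1^2$ on an $L_1$ ball centered at $\xi^\sigma$ and contained in the cube. The extreme points of the epigraph lie above the coordinate axes through $\xi^\sigma$. Rounding them toward $\xi^\sigma$ shows that $N(\eta)=O(nm/\eta)$.

## 7 Conclusions

For polyhedral transport models satisfying (A.2), and general linear recourse, scenario enumeration is nearly the best reformulation technique for every model. Under (H), it also accounts for every tractable family. The separation between an easy decision and a hard value, seen in [6], then arises only from flat models, in which the radius has no effect on the decision. A modeler who wants the radius to matter, and wants a guarantee for all recourse problems, must choose a support and cost with few scenarios and few rays.

The classification has three limits. It is a worst-case statement over recourse problems and radii, so special recourse structures may be easier. Its positive side takes the scenarios as given, and we do not address the cost of listing them for an arbitrary model. Finally, for curved costs it covers approximation on bounded supports only.
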